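\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\pi}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title[A reverse AM-GM-HM inequality for reversiblizations]{A reverse arithmetic-geometric-harmonic mean inequality for reversiblizations on product spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

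\begin{abstract}
Fix a positive target $\pi$ and a proposal generator $L$ on a finite set. The arithmetic-geometric-harmonic mean inequality of Choi and Wolfer ranks the power mean reversiblizations of $L$, with Metropolis-Hastings the slowest. We bound what can be gained by moving up this ranking. When $L$ moves the coordinates of a product space independently, the relaxation time of the Gibbs sampler is at most $1+\Lambda t_{rel}$. Here $t_{rel}$ is the relaxation time of the additive reversiblization, and $\Lambda$ is the maximum over states of the top eigenvalue of an explicit matrix built from second differences of $\ln\pi$. The bound is an operator inequality, and the factor $\Lambda$ cannot be lowered in general. For single flips on the hypercube and a Hessian of $\ln\pi$ with operator norm at most $\beta$, all mean reversiblizations therefore have the same relaxation time, up to additive and multiplicative constants that depend only on $\beta$. This holds in every dimension, for every external field and for every $\beta$, although the Dirichlet forms are not uniformly comparable. For pairwise interactions of bounded norm on bounded alphabets, we prove the analogous statement for the inverse modified log-Sobolev constant. Finally, for the simple random walk proposal on a $d$-regular graph and any positive target, Metropolis-Hastings with two-step proposals has relaxation time $O(d(1+t))$, where $t$ is that of any mean reversiblization.
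\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A proposal generator $L$ can be made reversible with respect to a target $\pi$ in many ways. How much does the choice matter? \citet{CW23} organize these constructions as entrywise means of $L$ and its $\pi$-dual $L_\pi$. The power means $P_p$ include the Metropolis-Hastings chain $P_{-\infty}$, Barker's chain $P_{-1}$, the geometric mean $P_0$, the additive reversiblization $P_1$ and the second Metropolis-Hastings chain $P_\infty$ of \citet{Choi20}. Their arithmetic-geometric-harmonic mean (AM-GM-HM) inequality, based on the ordering of \citet{Pesk73}, says that spectral gaps, asymptotic variances and stationary hitting times all improve as $p$ grows. It does not say by how much. The same chains are studied as locally-balanced samplers in \citet{Z20,PG19,LVZ25}. The last of these works proves that spectral gaps are equivalent to that of Metropolis-Hastings when the balancing function is bounded, which among the power means is the range $p<0$. For $p\geq0$ the rates are not bounded by a multiple of the Metropolis-Hastings rates, and an edge by edge comparison loses a factor exponential in the gradient of $\ln\pi$.

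There are three reasons to look for a converse to the AM-GM-HM inequality. First, the chains at the top of the ranking are expensive to simulate, so one needs the size of the gain in order to choose a sampler. Second, the chains at the top are often easier to analyze. On the hypercube, the Dirichlet form of $P_1$ is the expected squared norm of the unweighted discrete gradient, for which \citet{BB19} proved a log-Sobolev inequality in high temperature Ising models. \citet{EKZ22} pointed out that this was not known to imply even polynomial mixing of the Glauber dynamics $P_{-1}$, because in the Sherrington-Kirkpatrick model on $n$ spins the two forms can differ by a factor $e^{\Theta(\sqrt n)}$. They, and later \citet{AJKPV21,AJKPV24,Wang26}, treated Glauber dynamics directly under high temperature conditions. A converse transfers bounds from one chain to the other at any temperature. Third, a converse shows that the order of a diverging relaxation time, such as a dynamical critical exponent, is a feature of the target and not of the chosen mean.

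We show that on product spaces the gain is governed by the second differences of $\ln\pi$, and that the gradient plays no role. The main results are the following.

\begin{enumerate}
\item \textbf{A sharp reverse inequality.} For every proposal that moves coordinates independently and every positive target, Theorem \ref{thm:main} bounds the inverse generator of the Gibbs sampler by that of $P_1$. For single flips at rate $1/2$ on the hypercube it reads
\[
(-P_1)^{-1}\ \leq\ (-P_{-1})^{-1}\ \leq\ I+\Lambda\,(-P_1)^{-1}
\]
on mean zero functions, the left half being the AM-HM inequality. If the Hessian of $\ln\pi$ has operator norm at most $\beta$, then $\Lambda\leq(e^{4\beta}-1)/4$. Theorem \ref{thm:sharp} shows that the factor $\Lambda$ is optimal at every value greater than $1$.

\item \textbf{A reverse inequality for entropy.} For pairwise interactions of bounded operator norm on bounded alphabets, and coordinate-wise proposals with rates bounded above and below, all mean reversiblizations have the same modified log-Sobolev constant up to dimension-free factors, once that constant is truncated at $1$ (Theorem \ref{thm:entropy}).

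\item \textbf{Arbitrary targets.} Without control of second differences the gain is unbounded. However, for every irreducible proposal with exit rates at most $1$, a two-step Gibbs sampler matches $P_1$ up to universal additive and multiplicative constants. For the simple random walk on a $d$-regular graph, Metropolis-Hastings with two-step proposals does so with constants of order $d$ (Theorem \ref{thm:twostep}).
\end{enumerate}

The first result allows interactions of any order. We prove the second only for pairwise interactions, and we do not know whether it extends to all targets with bounded Hessian.

Several ingredients come from earlier work. Expanding the square of a generator over commuting moves is the discrete Bochner method of \citet{BCDP06}, recently applied to Glauber dynamics by \citet{Wang26} and \citet{CL26}. There a positive curvature bound gives a gap for the same chain. Here the curvature bound is for $P_1$, it may be negative, and it is turned into a statement about a different chain by a duality argument of Thomson type. In continuous space, a similar duality is used for hit-and-run by \citet{KV26}, and the preprint \citet{Direct} transfers Poincar\'e inequalities from diffusions to Markov chains with bounds of a similar shape. Our entropy proof combines the Gaussian decomposition used in \citet{BB19}, the $\chi^2$ criterion of \citet{MP18} for comparing channels, and an interpolation in the style of \citet{Gross75} and \citet{BGL01}.

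Section \ref{sec:prelim} fixes notation. Section \ref{sec:variance} proves the reverse inequality and its optimality, Section \ref{sec:entropy} treats entropy, and Section \ref{sec:twostep} treats arbitrary targets.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\X$ is a finite set and $\pi$ is a strictly positive probability on $\X$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $\ell^2(\pi)$, and $\ell^2_0(\pi)$ for the functions of mean zero. Generators are specified by their off-diagonal entries, and $\mathcal L(\pi)$ is the set of $\pi$-reversible generators. The $\pi$-dual of a generator $L$ is $L_\pi(x,y)=\pi(y)L(y,x)/\pi(x)$. For $p\in[-\infty,\infty]$, the entry $P_p(x,y)$ is the power mean of index $p$ of $L(x,y)$ and $L_\pi(x,y)$. Thus $P_{-\infty}$, $P_{-1}$, $P_1$ and $P_\infty$ correspond to the minimum, the harmonic mean, the arithmetic mean and the maximum. A balancing function is a function $g\geq0$ with $g(t)=tg(1/t)$. For symmetric $L$ it defines $F_g\in\mathcal L(\pi)$ by $F_g(x,y)=L(x,y)g(\pi(y)/\pi(x))$.

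We write $M\succeq M'$ if $M(x,y)\geq M'(x,y)$ for all $x\neq y$.

\begin{definition}[Mean reversiblization]
A generator $M\in\mathcal L(\pi)$ is a mean reversiblization of $L$ if $P_\infty\succeq M\succeq P_{-\infty}$.
\end{definition}

This covers the power, Stolarsky, logarithmic and dual means of \citet{CW23}, as well as $F_g$ for every non-decreasing $g$ with $g(1)=1$.

For an irreducible $M\in\mathcal L(\pi)$, let $\cE_M(f,g)=\ip{f}{-Mg}$ and $\cE_M(f)=\cE_M(f,f)$. In particular,
\begin{equation}\label{eq:E1}
\cE_{P_1}(f,g)=\frac12\sum_{x\neq y}\pi(x)L(x,y)(f(y)-f(x))(g(y)-g(x)).
\end{equation}
Let $0=\lambda_1(M)<\lambda_2(M)\leq\cdots$ be the eigenvalues of $-M$, let $t_{rel}(M)=1/\lambda_2(M)$, and let
\[
Z_M:=(-M)^{-1}\quad\text{on }\ell^2_0(\pi).
\]
Inequalities between operators are meant as quadratic forms on $\ell^2_0(\pi)$. The asymptotic variance of $h\in\ell^2_0(\pi)$, the stationary hitting time of a state $y$ and the average hitting time are given by
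\begin{equation}\label{eq:params}
\sigma^2(h,M)=2\ip{h}{Z_Mh},\quad
\E_\pi\tau_y(M)=\ip{h_y}{Z_Mh_y},\quad
t_{av}(M)=\sum_y\pi(y)\E_\pi\tau_y(M),
\end{equation}
where $h_y=\mathbf 1_y/\pi(y)-1$; see \citet{AF02}.

We write $D(\cdot\|\cdot)$ for relative entropy and $\Ent f=\pi(f\ln f)-\pi(f)\ln\pi(f)$. The modified log-Sobolev constant $\rho(M)$ is the largest $\rho$ with $\rho\Ent f\leq\cE_M(f,\ln f)$ for all $f>0$. Comparing Dirichlet forms term by term gives
\begin{equation}\label{eq:peskun}
M\succeq M'\quad\Longrightarrow\quad Z_M\leq Z_{M'}\ \text{ and }\ \rho(M)\geq\rho(M').
\end{equation}

\begin{definition}[Product proposal]
Let $\X=\X_1\times\cdots\times\X_n$ with $|\X_i|\geq2$, and let $L_i$ be an irreducible generator on $\X_i$, not necessarily reversible. A move at $x$ is a pair $s=(i,a)$ with $a\in\X_i\setminus\{x_i\}$. It leads to the state $x^s$ in which $x_i$ is replaced by $a$, and its rate is $\ell_s=L_i(x_i,a)$. The product proposal $L$ has $L(x,x^s)=\ell_s$ and no other transitions. We put $\ell_*=\min_i\min_{a\neq b}L_i(a,b)$.
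\end{definition}

Write $s\perp t$ if the moves $s,t$ act on different coordinates, and let $x^{st}$ be the result of making both. Set
\[
\nabla_su(x)=u(x^s)-u(x),\qquad
\nabla_{st}u(x)=u(x^{st})-u(x^s)-u(x^t)+u(x).
\]

\begin{definition}[The constant $\Lambda$]\label{def:Lambda}
For $s\perp t$, let $k_{st}=\nabla_{st}\ln\pi(x)$. Let $\mathcal H(x)$ be the symmetric matrix, indexed by the moves at $x$, with
\[
\mathcal H_{st}(x)=\frac12\sqrt{\ell_s\ell_t}\,\sinh k_{st}\quad(s\perp t),\qquad
\mathcal H_{ss}(x)=\frac12\sum_{t\perp s}\ell_t(\cosh k_{st}-1),
\]
and all other entries zero. We define $\Lambda:=\max_x\lambda_{\max}(\mathcal H(x))\geq0$.
\end{definition}

The constant $\Lambda$ does not change when an external field $\sum_iv_i(x_i)$ is added to $\ln\pi$.

Let $E_i$ be the conditional expectation under $\pi$ given all coordinates but the $i$th. The Gibbs sampler has generator $G=\sum_i(E_i-I)$. If $x,y$ differ only in coordinate $i$, then $\pi(x)G(x,y)$ is $\pi(x)\pi(y)$ divided by the mass of a set containing $x$ and $y$, so it is at most $\min\{\pi(x),\pi(y)\}$. Hence every mean reversiblization $M$ of a product proposal satisfies
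\begin{equation}\label{eq:sandwich}
2P_1\succeq P_\infty\succeq M\succeq P_{-\infty}\succeq\ell_*G.
\end{equation}

\section{Reversing the AM-GM-HM inequality via a Bochner identity}\label{sec:variance}

\subsection{A reverse inequality for eigenvalues, asymptotic variances and hitting times}

By \eqref{eq:sandwich}, a converse to the AM-GM-HM inequality amounts to bounding $G$ in terms of $P_1$. This is the content of our main result, whose proof is given in Section \ref{subsubsec:mainproof}.

\begin{theorem}[Reverse AM-GM-HM inequality]\label{thm:main}
For every product proposal $L$ and every positive target $\pi$,
\begin{equation}\label{eq:main}
Z_G\leq I+\Lambda Z_{P_1}.
\end{equation}
If $\ell_*>0$, then any two mean reversiblizations $M,M'$ of $L$ satisfy
\begin{equation}\label{eq:anytwo}
Z_M\leq\ell_*^{-1}(I+2\Lambda Z_{M'}),
\end{equation}
and hence the following bounds.
\begin{enumerate}
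\item (Eigenvalues) For $2\leq j\leq|\X|$,
\[
\frac1{\lambda_j(M)}\leq\frac1{\ell_*}\Big(1+\frac{2\Lambda}{\lambda_j(M')}\Big).
\]
\item (Asymptotic variance) For $h\in\ell^2_0(\pi)$,
\[
\sigma^2(h,M)\leq\frac2{\ell_*}\big(\|h\|^2+\Lambda\,\sigma^2(h,M')\big).
\]
\item (Hitting times) For $y\in\X$,
\[
\E_\pi\tau_y(M)\leq\frac1{\ell_*}\Big(\frac1{\pi(y)}+2\Lambda\,\E_\pi\tau_y(M')\Big),\qquad
t_{av}(M)\leq\frac{|\X|+2\Lambda\,t_{av}(M')}{\ell_*}.
\]
\end{enumerate}
\end{theorem}

We now specialize to $\X=\{-1,1\}^n$ with the single-flip proposal, which flips each coordinate at rate $1/2$. Moves are then indexed by coordinates. Let $J(x)$ be the Hessian at $x$ of the multilinear extension of $\ln\pi$, that is,
\[
J_{ij}(x)=\tfrac14x_ix_j\nabla_{ij}\ln\pi(x)\quad(i\neq j),\qquad J_{ii}(x)=0.
\]
For an Ising model, $J(x)$ is the interaction matrix. Put $\psi(a)=(e^{4a}-1-4a)/4$, so that $\psi(a)=2a^2+O(a^3)$ as $a\to0$.

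\begin{corollary}[The hypercube]\label{cor:cube}
Let $L$ be the single-flip proposal and let $\pi$ be a positive target on $\{-1,1\}^n$.
\begin{enumerate}
\item\label{it:two} (Two-sided AM-HM inequality) We have $Z_{P_1}\leq Z_{P_{-1}}\leq I+\Lambda Z_{P_1}$. In particular,
\[
t_{rel}(P_1)\leq t_{rel}(P_{-1})\leq1+\Lambda\,t_{rel}(P_1).
\]
\item\label{it:hess} (Bounding $\Lambda$ by the Hessian) We have
\[
\Lambda\leq\max_x\Big\{\lambda_{\max}(J(x))+\max_i\sum_j\psi(|J_{ij}(x)|)\Big\}.
\]
If $\|J(x)\|_{op}\leq\beta$ for all $x$, then $\Lambda\leq(e^{4\beta}-1)/4$, and any two mean reversiblizations satisfy
\[
t_{rel}(M)\leq2+(e^{4\beta}-1)\,t_{rel}(M').
\]
\item\label{it:quad} (Balancing functions of quadratic growth) If $g(t)\leq C(1+t)^3/(8t)$ for all $t>0$ and $F_g$ is irreducible, then
\[
Z_{P_{-1}}\leq2I+C\Lambda^2Z_{F_g}.
\]
\end{enumerate}
\end{corollary}

The growth condition in item \eqref{it:quad} holds for the total variation, squared Hellinger, Jensen-Shannon, Vincze-Le Cam and Jeffrey reversiblizations of \citet{CW23}, which are not means.

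\begin{rk}[On the Sherrington-Kirkpatrick model]
Let the couplings $J_{ij}$, $i<j$, be independent centered Gaussians of variance $\beta^2/n$. Then $\lambda_{\max}(J)\to2\beta$, $\max_i\sum_jJ_{ij}^2\to\beta^2$ and $\max_{i,j}|J_{ij}|\to0$ in probability. So for every fixed $\beta>0$, with probability tending to one and for all external fields at once,
\[
t_{rel}(P_{-1})\leq1+\big(2\beta+2\beta^2+o(1)\big)\,t_{rel}(P_1).
\]
The factor $e^{\Theta(\sqrt n)}$ between the Dirichlet forms found in \citet[Appendix A]{EKZ22} thus does not appear in the relaxation times.
\end{rk}

\begin{rk}[On the two terms in the bound]\label{rk:necessary}
For a product target, $\Lambda=0$ and $t_{rel}(P_{-1})=1$, while $t_{rel}(P_1)\to0$ as all the fields tend to infinity. So the term $I$ is needed. Some control of second differences is needed too, as a soft version of the parity example in \citet{EKZ22} shows. Let $\pi(x)\propto\exp(b\,x_1\cdots x_n)$ with $n\geq2$ and $b>0$. Then $\cE_{P_1}$ does not depend on $b$ and $\pi\leq2\cdot2^{-n}$, so $\lambda_2(P_1)$ and $\rho(P_1)$ are at least half their values for the uniform target. On the other hand, the indicator of a state of maximal probability gives $\lambda_2(P_{-\infty})\leq ne^{-2b}$.
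\end{rk}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{subsubsec:mainproof}

Let $L^i$ be the part of $L$ that moves coordinate $i$, and put
\[
B_i=-\tfrac12(L^i+L^i_\pi),\qquad B=\sum_iB_i=-P_1.
\]

\begin{lemma}[Bochner inequality for the additive reversiblization]\label{lem:bochner}
For every $u:\X\to\mathbb R$,
\begin{equation}\label{eq:bochner}
\sum_i\|B_iu\|^2\leq\|Bu\|^2+\Lambda\ip{u}{Bu}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $i\neq j$. Let $\Sigma[\,\cdot\,]$ denote the sum, with weight $\pi(x)\ell_s\ell_t$, over states $x$, moves $s$ at $x$ in coordinate $i$, and moves $t$ at $x$ in coordinate $j$. Abbreviate
\[
\alpha=\nabla_su(x),\qquad\gamma=\nabla_tu(x),\qquad\delta=\nabla_{st}u(x),\qquad k=k_{st}.
\]
The moves in coordinate $j$, and their rates, are the same at $x$ and at $x^s$. Also,
\[
\pi(z)L^i_\pi u(z)=\sum_{y\neq z}\pi(y)L^i(y,z)(u(y)-u(z)).
\]
Therefore
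\begin{align*}
\ip{L^iu}{L^ju}&=\Sigma[\alpha\gamma],&
\ip{L^i_\pi u}{L^ju}&=-\Sigma[\alpha(\gamma+\delta)],\\
\ip{L^iu}{L^j_\pi u}&=-\Sigma[\gamma(\alpha+\delta)],&
\ip{L^i_\pi u}{L^j_\pi u}&=\Sigma[e^{-k}(\alpha+\delta)(\gamma+\delta)].
\end{align*}
For the last identity, note that its left side is a sum over triples $(z,y,y')$, where $y$ differs from $z$ in coordinate $i$ and $y'$ differs from $z$ in coordinate $j$. Each such triple equals $(x^{st},x^t,x^s)$ for exactly one $(x,s,t)$, and its weight is
\[
\ell_s\ell_t\,\frac{\pi(x^s)\pi(x^t)}{\pi(x^{st})}=\pi(x)\ell_s\ell_t\,e^{-k}.
\]
Adding the four identities and completing the square in $\delta$ gives
\begin{align*}
4\ip{B_iu}{B_ju}
&=\Sigma\big[e^{-k}\delta^2-(1-e^{-k})(\alpha\gamma+\delta(\alpha+\gamma))\big]\\
&=\Sigma\Big[e^{-k}\Big(\delta-\frac{e^k-1}2(\alpha+\gamma)\Big)^2-\alpha\gamma\sinh k-\frac{\cosh k-1}2(\alpha^2+\gamma^2)\Big].
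\end{align*}
Drop the square and sum over ordered pairs $i\neq j$. With $w(x)=(\sqrt{\ell_s}\,\nabla_su(x))_s$, we get
\[
\sum_{i\neq j}\ip{B_iu}{B_ju}\geq-\frac12\sum_x\pi(x)\,w(x)^{\top}\mathcal H(x)w(x)\geq-\frac\Lambda2\sum_x\pi(x)|w(x)|^2=-\Lambda\ip{u}{Bu},
\]
where the last step is \eqref{eq:E1}. The left side equals $\|Bu\|^2-\sum_i\|B_iu\|^2$.
\end{proof}

The operator $B_i$ is self-adjoint and annihilates functions that do not depend on coordinate $i$. So $B_iE_i=0$, and taking adjoints gives $E_iB_i=0$. Given $h\in\ell^2_0(\pi)$, let $u=Z_{P_1}h$ and $f=Z_Gh$. Since $h=\sum_iB_iu$,
\[
\ip hf=\sum_i\ip{B_iu}{(I-E_i)f}\leq\Big(\sum_i\|B_iu\|^2\Big)^{1/2}\Big(\sum_i\|(I-E_i)f\|^2\Big)^{1/2}.
\]
The last sum is $\cE_G(f)=\ip hf$. By Lemma \ref{lem:bochner},
\[
\ip h{Z_Gh}\leq\sum_i\|B_iu\|^2\leq\|h\|^2+\Lambda\ip h{Z_{P_1}h},
\]
which is \eqref{eq:main}. By \eqref{eq:peskun} and \eqref{eq:sandwich}, $Z_M\leq\ell_*^{-1}Z_G$ and $Z_{P_1}\leq2Z_{M'}$. This gives \eqref{eq:anytwo}. The three items follow from the min-max principle and \eqref{eq:params}, since $\|h_y\|^2\leq1/\pi(y)$. \qed

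\subsubsection{Proof of Corollary \ref{cor:cube}}

For neighbors $x,y$ we have $P_{-1}(x,y)=\pi(y)/(\pi(x)+\pi(y))=G(x,y)$. So item \eqref{it:two} follows from \eqref{eq:peskun} and \eqref{eq:main}.

For item \eqref{it:hess}, conjugate $\mathcal H(x)$ by the diagonal matrix with entries $x_i$. The result has off-diagonal entries $\frac14\sinh(4J_{ij})$ and diagonal entries $\frac14\sum_j(\cosh(4J_{ij})-1)$. Its difference from $J(x)$ is symmetric with absolute row sums $\sum_j\psi(|J_{ij}|)$, which proves the first bound. If $\|J(x)\|_{op}\leq\beta$, then $\sum_jJ_{ij}^2\leq\beta^2$. As $\psi(a)/a^2$ is increasing, these row sums are at most $\psi(\beta)$, and $\beta+\psi(\beta)=(e^{4\beta}-1)/4$. Now apply \eqref{eq:anytwo} with $\ell_*=1/2$.

For item \eqref{it:quad}, an edge $\{x,y\}$ contributes
\[
\frac{(\pi(x)+\pi(y))^3}{16\,\pi(x)\pi(y)}(u(x)-u(y))^2
\]
to $\sum_i\|B_iu\|^2$. This is also its contribution to the Dirichlet form for the balancing function $(1+t)^3/(8t)$. Lemma \ref{lem:bochner} therefore gives $-F_g\leq CB(B+\Lambda I)$, that is, $(B(B+\Lambda I))^{-1}\leq CZ_{F_g}$. For $b>0$ we have
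\[
\frac\Lambda b=\frac\Lambda{b+\Lambda}+\frac{\Lambda^2}{b(b+\Lambda)}\leq1+\frac{\Lambda^2}{b(b+\Lambda)}.
\]
Hence $\Lambda Z_{P_1}\leq I+C\Lambda^2Z_{F_g}$, and item \eqref{it:two} finishes the proof. \qed

\subsection{Optimality of the constant $\Lambda$}

The factor $\Lambda$ is attained in the limit by the Curie-Weiss model, as the field approaches the value at which the metastable state disappears.

\begin{theorem}[Optimality]\label{thm:sharp}
For all $\beta>1$ and $\varepsilon>0$ there are Ising models on $\{-1,1\}^n$ such that, for the single-flip proposal and as $n\to\infty$,
\[
\Lambda\to\beta,\qquad t_{rel}(P_1)\to\infty,\qquad\liminf\frac{t_{rel}(P_{-1})}{t_{rel}(P_1)}\geq\beta-\varepsilon.
\]
\end{theorem}

\begin{proof}
Choose $m_*\in(0,1)$ with $\beta-\varepsilon<1/(1-m_*^2)<\beta$. Set $b=\artanh m_*-\beta m_*$ and
\[
\pi(x)\propto\exp\Big(\frac\beta{2n}\Big(\sum_ix_i\Big)^2+b\sum_ix_i\Big).
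\]
Then $J_{ij}=\beta/n$ for $i\neq j$, so $\Lambda=(n-1)(e^{4\beta/n}-1)/4\to\beta$. The free energy
\[
V(m)=\frac{1+m}2\ln\frac{1+m}2+\frac{1-m}2\ln\frac{1-m}2-\frac\beta2m^2-bm
\]
has $V'(m_*)=0$ and $V''(m_*)<0$. Since $V''$ has exactly two zeros and $V'(\pm1)=\pm\infty$, the only other critical points are two local minima $m_-<m_*<m_+$.

Call the number of plus spins the level, and put $m_k=2k/n-1$. By Stirling's formula, level $k$ has mass $\bar\pi(k)=\exp(-n(V(m_k)-\min V)+o(n))$, uniformly in $k$. For $p=\pm1$ and $0\leq k<n$, let $c_p(k)$ be the stationary flux of $P_p$ from level $k$ to level $k+1$. Along any such edge $\pi$ is multiplied by $r_k=\exp(2\beta m_k+2b+2\beta/n)$, which is bounded above and below. Hence $c_p(k)=\bar\pi(k)e^{o(n)}$ and
\begin{equation}\label{eq:ratio}
\frac{c_{-1}(k)}{c_1(k)}=\frac{4r_k}{(1+r_k)^2}=1-\tanh^2(\beta m_k+b+\beta/n).
\end{equation}
The right side tends to $1-m_*^2$ as $m_k\to m_*$ and $n\to\infty$.

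Let $w_k$ be the variance of the indicator of the levels $0,\ldots,k$. Then, uniformly in $k$,
\[
\frac{w_k}{c_p(k)}=e^{nW(m_k)+o(n)},\qquad W(m):=V(m)-\max\Big\{\min_{[-1,m]}V,\ \min_{[m,1]}V\Big\}.
\]
The continuous function $W$ vanishes outside $[m_-,m_+]$, and inside it equals the positive part of $V(m)-\max\{V(m_-),V(m_+)\}$. So it has a positive maximum $W_*$, attained only at $m_*$. Using the indicator as a test function gives $t_{rel}(P_1)\geq e^{nW_*+o(n)}$.

The functions of the level form an invariant subspace for $P_{\pm1}$. If $f$ is orthogonal to this subspace, then its average over all permutations of the coordinates is zero. Permutations preserve $\pi$, and each is a product of at most $n$ transpositions $\tau$, so $\|f\|\leq n\max_\tau\|f-f\circ\tau\|$. A transposition acts by at most two flips and $r_k$ is bounded above and below, so $\|f\|^2\leq Cn^2\cE_{P_1}(f)$ with $C$ independent of $n$. For large $n$, a unit eigenfunction $h$ for $\lambda_2(P_1)$ is therefore a function of the level.

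Put $H_k=\sum_{j\leq k}\bar\pi(j)h(j)$. Then $H_k^2\leq w_k$ by the Cauchy-Schwarz inequality. Solving the Poisson equation for the birth and death chain of levels gives
\[
\ip h{Z_{P_p}h}=\sum_{k=0}^{n-1}\frac{H_k^2}{c_p(k)}.
\]
For $p=1$ this sum equals $t_{rel}(P_1)$, and for $p=-1$ it is at most $t_{rel}(P_{-1})$. The terms with $m_k$ outside any fixed neighborhood of $m_*$ add up to $o(t_{rel}(P_1))$, because $W$ stays below $W_*$ there by a fixed amount. Applying \eqref{eq:ratio} to the remaining terms and shrinking the neighborhood yields
\[
\liminf\frac{t_{rel}(P_{-1})}{t_{rel}(P_1)}\geq\frac1{1-m_*^2}>\beta-\varepsilon.\qedhere
\]
\end{proof}

\section{Reversing the inequality for entropy via comparison of channels}\label{sec:entropy}

Mixing time bounds from the spectral gap carry a factor $\ln(1/\min\pi)$, which is at least of order $n$ on a product space. The modified log-Sobolev constant reduces this factor to its logarithm. In this section we compare that constant across reversiblizations for the following class of targets.

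\begin{definition}[Pairwise target]
Let $\beta>0$. A target on $\X_1\times\cdots\times\X_n$ is pairwise with norm at most $\beta$ if
\[
\pi(x)\propto\exp\Big(\frac12S(x)^{\top}JS(x)+\sum_iv_i(x_i)\Big),\qquad S(x)=(S_1(x_1),\ldots,S_n(x_n)),
\]
where each $S_i$ maps $\X_i$ into the unit ball of a Euclidean space, $J$ is symmetric with $\|J\|_{op}\leq\beta$, and the functions $v_i$ are arbitrary.
\end{definition}

Ising and Potts models are of this form. For $f>0$ let
\[
\Psi(f)=\sum_i\pi\Big(f\ln\frac f{E_if}\Big)
\]
be the sum of the single-coordinate conditional entropies. The next theorem is proved in Section \ref{subsec:entropyproof}.

\begin{theorem}[Reverse AM-GM-HM inequality for entropy]\label{thm:entropy}
Let $\pi$ be pairwise with norm at most $\beta$, and suppose that $|\X_i|\leq q$ for all $i$. Let $L$ be a product proposal in which each $L_i$ has exit rates at most $1$. Put $\kappa=4qe^{8\beta}$.
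\begin{enumerate}
\item\label{it:ate} (Tensorization of entropy) For all $f>0$,
\[
\Ent f\leq3\kappa^7\max\Big\{1,\frac1{\rho(P_1)}\Big\}\Psi(f).
\]
\item\label{it:mlsi} (Modified log-Sobolev constants) If $\ell_*>0$, any two mean reversiblizations $M,M'$ of $L$ satisfy
\[
\rho(M)\geq\frac{\ell_*}{6\kappa^7}\min\{1,\rho(M')\}.
\]
\item\label{it:mix} (Mixing time) In the setting of item \eqref{it:mlsi}, from every initial state the chain $M$ is within total variation distance $1/4$ of $\pi$ by time
\[
\frac{6\kappa^7}{\ell_*}\max\Big\{1,\frac1{\rho(M')}\Big\}\ln\Big(8\ln\frac1{\min\pi}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{rk}[On the unweighted log-Sobolev inequality]
We have $\cE_{P_1}(f,\ln f)\geq4\cE_{P_1}(\sqrt f)$. So for Ising models of bounded norm, a log-Sobolev inequality for the unweighted gradient, of the kind proved in \citet{BB19}, gives a modified log-Sobolev inequality for Glauber dynamics with only a constant loss after truncation at $1$. The constant must be exponential in $\beta$, by the case $n=2$ of Remark \ref{rk:necessary} and the standard bound $\rho\leq2\lambda_2$.
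\end{rk}

The proof passes through a noise channel. Let $\epsilon=e^{-8\beta}/4$, so that $\kappa=q/\epsilon$, and define the Markov kernels
\[
N_i(a,c)=(1-\epsilon)\mathbf 1_{\{a=c\}}+\frac\epsilon{|\X_i|},\qquad N=N_1\otimes\cdots\otimes N_n.
\]
We bound the loss of relative entropy under $N$ from below in terms of $\rho(P_1)$, and from above by $\Psi$. The assumptions of Theorem \ref{thm:entropy} are in force in both lemmas.

\subsection{Bounding the entropy loss by the additive reversiblization}

\begin{lemma}\label{lem:sdpi}
Let $\theta=\kappa^{-7}\min\{1,\rho(P_1)\}$. For every probability $\nu$ on $\X$,
\[
(1+\theta/2)\,D(\nu N\|\pi N)\leq D(\nu\|\pi).
\]
\end{lemma}

\begin{proof}
Let $F=\nu N/\pi N$, which is positive. For $r\in[1/2,1]$ put $w_r=r^{-1}\ln N(F^r)$. Fix $x$ and $r$. Let $\mu$ be the probability proportional to $F^rN(x,\cdot)$, let $\mu_i$ be its marginals, and let $d_i=D(\mu_i\|N_i(x_i,\cdot))$. Differentiating, and using that $N(x,\cdot)$ is a product measure, we find
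\begin{equation}\label{eq:dr}
\partial_rw_r(x)=r^{-2}D(\mu\|N(x,\cdot))\geq\sum_id_i.
\end{equation}
For a move $s=(i,a)$ at $x$,
\[
z:=e^{r\nabla_sw_r(x)}=\sum_c\mu_i(c)\frac{N_i(a,c)}{N_i(x_i,c)}.
\]
The ratio in this sum lies in $[1/\kappa,\kappa]$ and has mean $1$ under $N_i(x_i,\cdot)$. So $z\in[1/\kappa,\kappa]$, and Pinsker's inequality gives $|\ln z|\leq\kappa|z-1|\leq\kappa^2\sqrt{d_i/2}$. As $r\geq1/2$,
\[
|\nabla_sw_r(x)|\leq2\ln\kappa,\qquad(\nabla_sw_r(x))^2\leq2\kappa^4d_i.
\]
Let $m\in[1,3/2]$. We use \eqref{eq:E1}, the inequality $(e^t-1)t\leq t^2e^{|t|}$, the bound on the exit rates and \eqref{eq:dr} to obtain
\begin{equation}\label{eq:energy}
\begin{split}
\cE_{P_1}(e^{mw_r},mw_r)&\leq\frac{m^2\kappa^3}2\sum_x\pi(x)e^{mw_r(x)}\sum_s\ell_s(\nabla_sw_r(x))^2\\
&\leq m^2\kappa^7\,\pi(e^{mw_r}\partial_rw_r).
\end{split}
\end{equation}
Now take $m=m(r)=1+\theta(1-r)$ and $\Phi(r)=m^{-1}\ln\pi(e^{mw_r})$. Then
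\[
\pi(e^{mw_r})\,\Phi'(r)=-\frac\theta{m^2}\Ent(e^{mw_r})+\pi(e^{mw_r}\partial_rw_r)\geq0,
\]
by the modified log-Sobolev inequality for $P_1$, \eqref{eq:energy} and $\theta\kappa^7\leq\rho(P_1)$. Hence $\Phi(1/2)\leq\Phi(1)=\ln\pi(NF)=0$. Finally let $m=1+\theta/2$. Jensen's inequality gives $N\ln F\leq w_{1/2}$, so by the variational formula for relative entropy,
\[
mD(\nu N\|\pi N)=m\,\nu(N\ln F)\leq\nu(mw_{1/2})\leq D(\nu\|\pi)+m\Phi(1/2)\leq D(\nu\|\pi).\qedhere
\]
\end{proof}

\subsection{Bounding the entropy loss by the Gibbs sampler}

\begin{lemma}\label{lem:loss}
For every probability $\nu=f\pi$ with $f>0$,
\[
D(\nu\|\pi)-D(\nu N\|\pi N)\leq\Psi(f).
\]
\end{lemma}

\begin{proof}
Let $J'=J+\beta I$, so that $0\leq J'\leq2\beta I$. With $\zeta$ a standard Gaussian vector, consider the channels
\[
T_0:\ x\mapsto(J')^{1/2}S(x)+\zeta,\qquad T:\ x\mapsto\sqrt{2\beta}\,S(x)+\zeta.
\]
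We prove the bound first for $T_0$, then for $T$, and then for $N$.

Let $X\sim\pi$ and let $Y$ be its output under $T_0$. The law of $X$ given $Y$ is a product measure, because the quadratic term in its logarithm is $-\frac\beta2\sum_i|S_i(x_i)|^2$. Entropy is subadditive for product measures, and by Jensen's inequality its expectation decreases under further conditioning. Writing $X_{-i}$ for the coordinates other than the $i$th, we get
\begin{align*}
D(\nu\|\pi)-D(\nu T_0\|\pi T_0)=\E\Ent(f(X)\mid Y)&\leq\sum_i\E\Ent(f(X)\mid Y,X_{-i})\\
&\leq\sum_i\E\Ent(f(X)\mid X_{-i})=\Psi(f).
\end{align*}

The channel $T_0$ is obtained from $T$ by multiplying the output by $A=(J'/(2\beta))^{1/2}$ and adding an independent centered Gaussian vector of covariance $I-A^2$. By data processing, $D(\nu T_0\|\pi T_0)\leq D(\nu T\|\pi T)$. It remains to prove
\begin{equation}\label{eq:lessnoisy}
D(\nu T\|\pi T)\leq D(\nu N\|\pi N).
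\end{equation}

Write $T=T_1\otimes\cdots\otimes T_n$ and $R_i=N_i^{-1}T_i$. Let $\varphi$ be a bounded measurable function of the $i$th output and let $F=R_i\varphi$. The $\chi^2$-divergence between the Gaussians $T_i(c,\cdot)$ and $T_i(a,\cdot)$ is at most $e^{8\beta}-1$, so the Cauchy-Schwarz inequality gives
\[
(1-\epsilon)^2(F(c)-F(a))^2=(T_i\varphi(c)-T_i\varphi(a))^2\leq e^{8\beta}\Var_{T_i(a,\cdot)}\varphi.
\]
Since $\epsilon e^{8\beta}=1/4\leq(1-\epsilon)^2$,
\[
\Var_{N_i(a,\cdot)}F\leq\epsilon\max_c(F(c)-F(a))^2\leq\Var_{T_i(a,\cdot)}\varphi.
\]
The means $N_iF(a)$ and $T_i\varphi(a)$ agree, and therefore $N_i[(R_i\varphi)^2]\leq T_i[\varphi^2]$ pointwise. Now let $\varphi$ be a bounded measurable function of the whole output, and let $F=(R_1\otimes\cdots\otimes R_n)\varphi$. Applying the last inequality in one coordinate at a time, with the others held fixed, gives
\[
NF=T\varphi,\qquad N[F^2]\leq T[\varphi^2].
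\]
For a positive probability $\mu$ and a signed measure $\xi$ on $\X$, it follows that
\[
\int\frac{(\xi T)^2}{\mu T}=\sup_\varphi\big\{2\xi(T\varphi)-\mu(T[\varphi^2])\big\}\leq\sup_F\big\{2\xi(NF)-\mu(N[F^2])\big\}=\sum\frac{(\xi N)^2}{\mu N},
\]
where $\xi T$ and $\mu T$ are identified with their densities. Take $\xi=\nu-\pi$ and $\mu_t=\pi+t\xi$. Taylor's formula gives
\[
D(\nu T\|\pi T)=\int_0^1(1-t)\Big(\int\frac{(\xi T)^2}{\mu_tT}\Big)dt,
\]
and the same identity holds for $N$. This proves \eqref{eq:lessnoisy}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}\label{subsec:entropyproof}

By homogeneity we may assume that $\nu=f\pi$ is a probability. Lemmas \ref{lem:sdpi} and \ref{lem:loss} give
\[
\Psi(f)\geq\frac\theta{2+\theta}\Ent f\geq\frac\theta3\Ent f,
\]
which is item \eqref{it:ate}. Since $\ln E_if\geq E_i\ln f$, we have $\Psi(f)\leq\cE_G(f,\ln f)$, and so $\rho(G)\geq\theta/3$. By \eqref{eq:peskun} and \eqref{eq:sandwich}, $\rho(M)\geq\ell_*\rho(G)$ and $\rho(P_1)\geq\rho(M')/2$. This gives item \eqref{it:mlsi}. Item \eqref{it:mix} follows from $D(\delta_xe^{tM}\|\pi)\leq e^{-\rho(M)t}\ln(1/\pi(x))$ and Pinsker's inequality. \qed

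\section{Matching the additive reversiblization for arbitrary targets via two-step moves}\label{sec:twostep}

In the parity example of Remark \ref{rk:necessary}, the chain $P_1$ is fast because it crosses a single unlikely state at no cost. We show that two-step moves recover this advantage for every target. No product structure is assumed here.

Let $L$ be an irreducible generator with exit rates at most $1$, and let $Q=I+L/2$. The $\pi$-reversible kernel
\[
K(x,x')=\sum_yQ(x,y)\frac{\pi(x')Q(x',y)}{\pi Q(y)}
\]
makes one step of $Q$ and then resamples the starting point from its conditional law. It is a two-step Gibbs sampler, similar to the Hamming ball sampler of \citet{TY17}. The generator $K-I$ has exit rates at most $1$, whereas those of $P_1$ can be arbitrarily large.

\begin{theorem}[Two-step samplers]\label{thm:twostep}
Let $L$ be irreducible with exit rates at most $1$, and let $\pi$ be any positive target.
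\begin{enumerate}
\item\label{it:K} (Two-step Gibbs sampler) We have $Z_{P_1}\leq Z_{K-I}\leq4I+3Z_{P_1}$.
\item\label{it:MH2} (Two-step Metropolis-Hastings) Suppose that $L$ has rate $1/d$ along each edge of a connected $d$-regular graph and no other transitions. Let $M^{(2)}$ be the Metropolis-Hastings reversiblization of $Q^2-I$. Then every mean reversiblization $M'$ of $L$ satisfies
\[
Z_{M^{(2)}}\leq8d\,I+12d\,Z_{M'}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X\sim\pi$ and $Y\sim Q(X,\cdot)$. Given $f$, put $F(y)=\E[f(X)\mid Y=y]$. Then
\[
\cE_{K-I}(f)=\E(f(X)-F(Y))^2\leq\E(f(X)-f(Y))^2=\cE_{P_1}(f),
\]
which gives the first inequality. Write $\cE_{K-I}(f)=a^2+b^2$ with $a,b\geq0$, where $a^2$ and $b^2$ are the contributions of the events $Y=X$ and $Y\neq X$. Since $Q(x,x)\geq1/2$,
\[
\|f-F\|^2\leq2a^2,\qquad\E[(f(X)-F(X))^2;Y\neq X]\leq a^2.
\]
The triangle inequality on the event $Y\neq X$ then gives $\cE_{P_1}(F)^{1/2}\leq a+b$. For $h\in\ell^2_0(\pi)$, take $f=Z_{K-I}h$ and put $c=\ip h{Z_{P_1}h}^{1/2}$. Then
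\[
a^2+b^2=\ip hf=\ip h{f-F}+\ip hF\leq a(\sqrt2\|h\|+c)+bc.
\]
By the Cauchy-Schwarz inequality, $\ip hf\leq(\sqrt2\|h\|+c)^2+c^2\leq4\|h\|^2+3c^2$. This proves item \eqref{it:K}.

In item \eqref{it:MH2}, $Q$ is symmetric and its positive entries are at least $1/(2d)$. Let $x\neq x'$ with $\pi(x)\leq\pi(x')$. Since $\pi(x')Q(x',y)\leq\pi Q(y)$,
\[
K(x,x')\leq\sum_yQ(x,y)\mathbf 1_{\{Q(x',y)>0\}}\leq2d\,Q^2(x,x')=2d\,M^{(2)}(x,x').
\]
By reversibility, $2dM^{(2)}\succeq K-I$. Now combine \eqref{eq:peskun}, item \eqref{it:K} and $Z_{P_1}\leq2Z_{M'}$.
\end{proof}

\end{document}
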